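# Sharp optimality gaps at all orders in asymptotic dimensioning of many-server systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic dimensioning replaces the revenue of a system with $s$ servers by its Quality-and-Efficiency-Driven (QED) expansion up to order $j$. Sanders, Borst, Janssen and van Leeuwaarden bounded the resulting loss of scaled revenue by $O(s^{-(j+1)/2})$ for fixed $j$. Given the expansion and a unique nondegenerate limiting optimum, we show that the loss is $O(s^{-(j+1)})$ and identify its leading coefficient. For a class of models that includes stable systems with piecewise polynomial revenue and admission profiles, we prove the expansion and bound the loss at such an optimum by $C(j+1)!/(As)^{j+1}$, for every $A<4\pi$ and all $j$ at once. A suitable truncation therefore loses at most $e^{-(4\pi-o(1))s}$. The constant $4\pi$ in the factorial bound cannot be increased. For linear revenues with positive cost parameters and threshold control we verify all hypotheses, and we also bound the gap to the joint optimum over all loads and admission policies.

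## 1 Introduction

Square-root staffing matches the load $\lambda$ to the number of servers $s$ through the relation $\lambda=s-\gamma\sqrt s$. Halfin and Whitt [3] showed that this scaling produces the QED regime, in which utilization tends to one while waiting times vanish. Borst et al. [2] turned the limit into a design method: one optimizes the limiting objective and uses the answer in the finite system. The price of this shortcut is the *optimality gap*.

Janssen et al. [6] and Zhang et al. [16] estimated such gaps through refined approximations for the $M/M/s$ and $M/M/s+M$ queues. Randhawa [12] used the flatness of an objective near its optimum to prove that the cost gap of square-root staffing vanishes. For the $M/M/s$ queue he noted the rate $O(\lambda^{-1/2})$.

Building on [4, 13], Sanders et al. [14] treated general revenues, admission control and approximations of any fixed order $j$. They assume an expansion for the revenue and its derivative, a strictly concave limit, and unique interior optimizers. Their Theorem 1 bounds both the error in $\gamma$ and the loss of scaled revenue by $O(s^{-(j+1)/2})$. The constants, and the system size from which the bounds apply, depend on $j$ in an unspecified way. The theorem therefore does not say how much accuracy the expansion can deliver for a given system.

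This paper sharpens that result in three ways (Theorem 1). Under weaker assumptions, we double the exponent of the revenue gap and find the leading coefficients of both gaps. For the *regular* models of §2.2, we prove bounds that are uniform in $j$ and lead to exponentially small gaps. Finally, we show with the Erlang loss system that neither the exponent nor the factorial growth rate can be improved. The first step is a short perturbation argument in the spirit of [12], and most of the work lies in the other two.

For linear revenues with positive cost parameters we then treat joint dimensioning and admission control, which [14] explores numerically (Theorem 2). Koçağa et al. [8] proved first-order asymptotic optimality for a related joint problem with abandonments and a random arrival rate.

Our estimates use the change of variables of Temme [15], which Janssen et al. [5] applied to the Erlang B formula. The related expansion of the incomplete gamma function and its late coefficients are studied by Nemes and Olde Daalhuis [11] and Nemes [10]. The closure properties of factorially divergent series that we need are classical, see e.g. [1]; we prove them with the required constants.

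## 2 Model description

### 2.1 Admission policies and revenues

Customers arrive according to a Poisson process of rate $\lambda$ at $s$ exponential servers of rate one. An arrival who finds all servers busy and $i$ customers waiting is admitted with probability $p_s(i)$. With $\rho=\lambda/s$, the stationary probability $\pi_s(s+n)$ is proportional to $w_s(n)\rho^n$, where
$$
w_s(n)=\frac{s!\,s^n}{(s+n)!}\quad(-s\le n\le0),\qquad w_s(n)=\prod_{i=0}^{n-1}p_s(i)\quad(n\ge1).
$$
State $k$ earns revenue at rate $r_s(k)$, and the objective is $R_s=\sum_k r_s(k)\pi_s(k)$.

The main example of [14] is the *linear model*, with a fee $a$ per service, a waiting cost $b$ and a rejection penalty $d$. In this model we take $a,b,d>0$. Let $I$, $Q$ and $L$ denote the mean number of idle servers, the mean queue length and the rejection rate. Since $I-L=s-\lambda$,
$$
R_s=as-aI-bQ-dL=as+d(s-\lambda)-\sum_n h(n)\pi_s(s+n),\tag{1}
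$$
where $h(x)=(a+d)x^-+bx^+$ and $x^\pm=\max(\pm x,0)$. In particular,
$$
R_s\le as-\min(a,d)\,|s-\lambda|.\tag{2}
$$
The *threshold policy* with level $\eta\in[0,\infty)$ has $w_s(n)=\mathbf 1[n\le\eta\sqrt s]$ for $n\ge1$. The case $\eta=0$ is the Erlang loss system.

### 2.2 QED expansions of all orders

Write $\epsilon=s^{-1/2}$ and $\rho=1-\gamma\epsilon$, with $\gamma$ in a compact interval $\Gamma$. Given constants $n_s$ and $q_s>0$, the scaled revenue is $\hat R_s=(R_s-n_s)/q_s$.

Call $g$ an *exponential mixture* if $g(x)=\int e^{\zeta x}\mu(d\zeta)$ for a finite complex measure $\mu$ with compact support in $\mathbb C$. Sums and products of mixtures are mixtures. By Cauchy's formula every polynomial is a mixture, with $\mu$ on an arbitrarily small circle around $0$. We call a model *regular* if the following hold.

1. $r_s(s+n)=n_s+q_s(d\gamma+r(n\epsilon))$ for a real constant $d$ and a real function $r$.
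2. Either $w_s(n)=f(n\epsilon)$ for $n\ge1$, with $f:(0,\infty)\to[0,1]$ nonincreasing, or $p_s(i)=1/(1+(i+1)\theta/s)$ with $\theta>0$. The second case is the $M/M/s+M$ queue, for which we put $f(x)=e^{-\theta x^2/2}$.
3. The half-lines $(-\infty,0]$ and $(0,\infty)$ split into finitely many intervals, possibly single points, on each of which $r$ is a mixture. In the first case of condition 2, $f$ is a mixture on each positive interval too, and on the unbounded one $f$ and $rf$ have measures supported in $\{\operatorname{Re}\zeta<\min\Gamma\}$.

Set $A_*=4\pi$ in the first case of condition 2, and $A_*=4\pi/\max(1,\theta)$ in the second.

The class contains the $M/M/s/s$, $M/M/s$ (with $\min\Gamma>0$) and $M/M/s+M$ queues, as well as all threshold policies, with any piecewise polynomial $r$. The linear model has $n_s=as$, $q_s=\sqrt s$ and $r=-h$.

Let $w(x)=e^{-x^2/2}$ for $x\le0$ and $w(x)=f(x)$ for $x>0$. The limiting revenue [4, 13] is
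$$
R_0(\gamma)=d\gamma+\frac1{Z(\gamma)}\int r(x)w(x)e^{-\gamma x}dx,\qquad Z(\gamma)=\int w(x)e^{-\gamma x}dx.
$$

Higher coefficients depend on rounding. The integers $n$ for which $n\epsilon$ lies in one of the intervals form a range $N_1<n\le N_2$. A finite endpoint $x_*$ corresponds to $N\epsilon=x_*-\vartheta\epsilon$, with an *offset* $\vartheta\in[0,1]$. The coefficients $R_i$ with $i\ge1$ depend on $s$ through these offsets only, and we suppress this in the notation. Define
$$
S_{j,s}=\sum_{i=0}^jR_i\,\epsilon^i,\qquad \delta_{j,s}=\delta_{j,s}(A)=\Bigl(\frac{(j+1)!}{(As)^{j+1}}\Bigr)^{1/2}.
$$

**Proposition 1.** *In a regular model there are coefficients $R_i$, real on $\Gamma$ and analytic on a fixed complex neighborhood of $\Gamma$, each bounded there uniformly in the offsets, with the following property. For every $A\in(0,A_*)$ there are $C$ and $s_0$ such that*
$$
\max_{k=0,1,2}\ \max_{\Gamma}\bigl|\hat R_s^{(k)}-S_{j,s}^{(k)}\bigr|\le C\delta_{j,s}\qquad\text{for all }j\ge0,\ s\ge s_0.\tag{3}
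$$
*For the linear model with threshold control there is also a function $F_s(\gamma,\eta)$ that equals $\hat R_s$ whenever $\eta\sqrt s$ is an integer. It has analytic coefficients $R_i(\gamma,\eta)$ independent of $s$, and satisfies (3) for all partial derivatives of order at most two, on any compact subset of $\mathbb R\times[0,\infty)$.*

The proof is in Appendix A.

## 3 Revenue maximization

Let $\gamma_s^{\rm opt}$ and $\gamma_{j,s}$ be any maximizers over $\Gamma$ of $R_s$ and $S_{j,s}$, respectively. The revenue gap is
$$
\Delta_{j,s}=R_s(\gamma_s^{\rm opt})-R_s(\gamma_{j,s})\ge0.
$$
We use two conditions, which also make sense for models that are not regular.

**(N)** $R_0\in C^2(\Gamma)$ has a unique maximizer $\gamma_0$. It is interior, and $\kappa=-R_0''(\gamma_0)>0$.

**(E$_j$)** $\hat R_s\in C^1(\Gamma)$, and uniformly on $\Gamma$ we have $\hat R_s\to R_0$ and $\hat R_s'=\sum_{i=0}^{j+1}R_i'\epsilon^i+o(\epsilon^{j+1})$. The functions $R_1,\dots,R_j$ and their first two derivatives are bounded uniformly in $s$, and $R_{j+1}'$ is uniformly bounded and equicontinuous in $s$.

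Both conditions hold in the setting of [14, Theorem 1], whose proof uses $R_0''<0$ on all of $\Gamma$ and expansions that are uniform on $\Gamma$. There $R_{j+1}'$ does not depend on $s$, and it is continuous as a uniform limit of continuous functions. By Proposition 1, regular models satisfy (E$_j$) for every $j$.

### 3.1 Sharp optimality gaps

**Theorem 1.** *Assume (N).*

*(a) Fix $j\ge0$ and assume (E$_j$). Then, as $s\to\infty$,*
$$
\gamma_s^{\rm opt}-\gamma_{j,s}=\frac{R_{j+1}'(\gamma_0)/\kappa+o(1)}{s^{(j+1)/2}},\qquad
\Delta_{j,s}=q_s\,\frac{R_{j+1}'(\gamma_0)^2/(2\kappa)+o(1)}{s^{j+1}}.\tag{4}
$$

*(b) Suppose the model is regular. For every $A\in(0,A_*)$ there are $C$ and $s_0$, independent of $j$, such that for all $j\ge0$ and $s\ge s_0$,*
$$
|\gamma_s^{\rm opt}-\gamma_{j,s}|^2\le C\,\frac{(j+1)!}{(As)^{j+1}},\qquad
\Delta_{j,s}\le Cq_s\,\frac{(j+1)!}{(As)^{j+1}}.\tag{5}
$$
*In particular, the order $j=\lfloor A_*s\rfloor$ gives $\Delta_{j,s}\le q_s\,e^{-(A_*-o(1))s}$.*

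*(c) Consider the linear model with $\eta=0$ and any $a,d>0$. If $A>4\pi$, neither bound in (5) holds with a constant $C$ independent of $j$, even if $s_0$ may depend on $j$. Moreover, for all but countably many ratios $a/d$, we have $R_{j+1}'(\gamma_0)\ne0$ for every $j\ge0$, so that both orders in (4) are exact.*

Proposition 2 below shows that part (c) is not vacuous: (N) holds there whenever $\Gamma$ is large enough.

**Proof of (a).** Both $\hat R_s$ and $S_{j,s}$ converge uniformly to $R_0$. Their maximizers therefore tend to $\gamma_0$ and are eventually critical points. Uniformly for $t$ between $\gamma_{j,s}$ and $\gamma_s^{\rm opt}$ we have $S_{j,s}''(t)=-\kappa+o(1)$, and hence
$$
\hat R_s'(t)=-(\kappa+o(1))(t-\gamma_{j,s})+\epsilon^{j+1}\bigl(R_{j+1}'(\gamma_0)+o(1)\bigr).
$$
Taking $t=\gamma_s^{\rm opt}$ gives the first formula in (4). Integrating from $\gamma_{j,s}$ to $\gamma_s^{\rm opt}$ gives the second.

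**Proof of (b).** For large $j$ the truncated series need not resemble $R_0$. We therefore use the curvature of the exact objective.

**Lemma 1.** *There is an $m>0$ such that, for all large $s$ and all $\gamma\in\Gamma$,*
$$
\hat R_s(\gamma_s^{\rm opt})-\hat R_s(\gamma)\ge m(\gamma-\gamma_s^{\rm opt})^2.
$$

*Proof.* By (3) with $j=0$, $\hat R_s\to R_0$ in $C^2(\Gamma)$. Choose an open interval $U\subset\Gamma$ around $\gamma_0$ on which $R_0''\le-\kappa/2$. For large $s$ we have $\gamma_s^{\rm opt}\in U$ and $\hat R_s''\le-\kappa/4$ on $U$, which proves the claim on $U$. Outside $U$ the left side exceeds a fixed positive number, and $\Gamma$ is bounded. ∎

Put $E=\hat R_s-S_{j,s}$ and $t=|\gamma_s^{\rm opt}-\gamma_{j,s}|$. Since $\gamma_{j,s}$ maximizes $S_{j,s}$, Lemma 1 and (3) give
$$
mt^2\le\Delta_{j,s}/q_s\le E(\gamma_s^{\rm opt})-E(\gamma_{j,s})\le C\delta_{j,s}\,t.
$$
Thus $t\le C\delta_{j,s}/m$ and $\Delta_{j,s}\le q_sC^2\delta_{j,s}^2/m$, which is (5).

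For $j=\lfloor A_*s\rfloor$, Stirling's formula gives
$$
\log\delta_{j,s}^2=-A_*s+A_*s\log(A_*/A)+O(\log s).
$$
The last claim follows because $A$ can be taken arbitrarily close to $A_*$.

**Proof of (c).** In the loss system the coefficients do not depend on $s$. Put $y=\sqrt s\,\pi_s(s)$, so that (1) reads $\hat R_s=-a\gamma-(a+d)\rho y$. Define
$$
\psi(\gamma)=-\frac{\gamma\epsilon+\log(1-\gamma\epsilon)}{\epsilon^2}=\frac{\gamma^2}2+\frac{\gamma^3\epsilon}3+\cdots.
$$
In the formula $1/\pi_s(s)=e^\lambda\lambda^{-s}\int_\lambda^\infty e^{-x}x^sdx$, substitute $x=s(1-u\epsilon)$. This gives
$$
\frac1y=e^{\psi(\gamma)}Y,\qquad Y=\int_{-\infty}^\gamma e^{-\psi(u)}du=J_+(\epsilon;0,0)+\int_0^\gamma e^{-\psi(u)}du,\tag{6}
$$
with $J_\pm$ as in (12) below. As $\psi'=\gamma/\rho$, we get $y'=-\gamma y/\rho-y^2$, and so
$$
\hat R_s'=-a+(a+d)\bigl(\rho y^2+(\gamma+\epsilon)y\bigr).\tag{7}
$$

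Let $\mathcal F$ be the set of formal series $\sum G_n\epsilon^n$ with $|G_n|^2=O(n!/A^n)$ for some $A>4\pi$. It contains all convergent series, and its closure properties are listed in Lemma 2(ii).

Suppose that either bound in (5) holds with some $A>4\pi$. By (4), the series $\sum R_n'(\gamma_0)\epsilon^n$ then belongs to $\mathcal F$. At $\gamma=\gamma_0$, equation (7) gives the identity of formal series
$$
(2\rho y+\gamma_0+\epsilon)^2=(\gamma_0+\epsilon)^2+\frac{4\rho}{a+d}\Bigl(a+\sum_nR_n'(\gamma_0)\epsilon^n\Bigr).
$$
The right side has constant term $\gamma_0^2+4a/(a+d)>0$. Taking a square root shows that $y\in\mathcal F$.

The constant term of $y$ is positive, and the series of $e^{-\psi(\gamma_0)}$ and $\int_0^{\gamma_0}e^{-\psi}$ converge. Hence (6) gives $J_+(\epsilon;0,0)\in\mathcal F$. By (13), the series of $J_-(\epsilon;0,0)$ is obtained from it by replacing $\epsilon$ with $-\epsilon$. Therefore
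$$
J=J_+(\epsilon;0,0)+J_-(\epsilon;0,0)=s!\,e^s/s^{s+1/2}
$$
has its series in $\mathcal F$, and so does $\epsilon\,\partial_\epsilon J/J$.

By Stirling's series, the latter equals $\sum_{k\ge1}(B_{2k}/k)\epsilon^{4k-2}$, where $B_{2k}$ are the Bernoulli numbers. From $|B_{2k}|\ge2(2k)!/(2\pi)^{2k}$ and $(4k-2)!\le4^{2k-1}(2k-1)!^2$ we obtain
$$
\Bigl(\frac{B_{2k}}k\Bigr)^2\ge\frac4{\pi^2}\,\frac{(4k-2)!}{(4\pi)^{4k-2}}.
$$
This contradicts membership of $\mathcal F$ and proves the first assertion.

For the second, note that the coefficient of $\epsilon^n$ in $\rho e^{-\psi(\gamma)}$ is $e^{-\gamma^2/2}$ times a polynomial with leading term $(-\gamma^3/3)^n/n!$. By (6), every coefficient of $Y$ stays bounded as $\gamma\to+\infty$, and the constant one tends to $\sqrt{2\pi}$. Thus for $n\ge1$,
$$
\frac{R_n(\gamma)}{a+d}\sim-\frac{e^{-\gamma^2/2}}{\sqrt{2\pi}}\,\frac{(-\gamma^3/3)^n}{n!}\qquad(\gamma\to+\infty).
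$$
The left side is therefore a nonconstant real-analytic function on $\mathbb R$, and it does not depend on $a$ or $d$. Its derivative has at most countably many zeros. By (7), each value of $\gamma_0$ arises from only one ratio $a/d$. Taking the union over $n$ completes the proof. ∎

### 3.2 Delay constraints

The delay probability $D_s$ corresponds to $r(x)=\mathbf 1[x\ge0]$, $d=n_s=0$ and $q_s=1$. Suppose this model is regular, and that $D_0(\gamma_0)=\alpha\in(0,1)$ for some $\gamma_0$ in the interior of $\Gamma$. Let $\gamma_{j,s}$ now minimize $|S_{j,s}-\alpha|$ over $\Gamma$.

**Corollary 1.** *For every $A\in(0,A_*)$ there are $C$ and $s_0$ such that, for $s\ge s_0$, the equation $D_s(\gamma)=\alpha$ has a unique solution $\gamma_s^{\rm opt}\in\Gamma$, and*
$$
|D_s(\gamma_{j,s})-\alpha|+|\gamma_{j,s}-\gamma_s^{\rm opt}|\le C\delta_{j,s}\qquad\text{for all }j\ge0.
$$

*Proof.* If $X$ has density $w(x)e^{-\gamma x}/Z$, then $D_0'=-\operatorname{Cov}(X,\mathbf 1[X\ge0])<0$. By (3), $D_s'$ is negative and bounded away from zero on $\Gamma$ for large $s$, and the solution exists. Comparing $\gamma_{j,s}$ with $\gamma_s^{\rm opt}$ gives $|D_s(\gamma_{j,s})-\alpha|\le2\max_\Gamma|D_s-S_{j,s}|$. Now apply (3) and the mean value theorem. ∎

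## 4 Applications to asymptotic dimensioning

### 4.1 Unimodal revenues and fixed thresholds

Condition (N) often holds automatically. The argument is the sign-change criterion of Karlin and Novikoff [7].

**Proposition 2.** *(i) Take a regular model with $d=0$. Suppose that every set $\{r\ge c\}$ is an interval or empty, and that $r$ is not almost everywhere constant on $\{w>0\}$. If $R_0'$ vanishes at an interior point of $\Gamma$, then (N) holds.*

*(ii) In the linear model with threshold $\eta\ge0$, $R_0$ has a unique maximizer on $\mathbb R$, and (N) holds for every $\Gamma$ containing it in its interior. For large $s$, $\gamma_s^{\rm opt}$ is then optimal among all arrival rates $\lambda>0$.*

*Proof.* Let $\nu\ne0$ be a signed measure with $\int d\nu=\int x\,d\nu=0$ that is nonnegative on an interval and nonpositive outside it. We claim that $\int g\,d\nu<0$ for every smooth, strictly convex, $\nu$-integrable $g$.

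The interval is nonempty and bounded. Otherwise $\nu$, or $(x-x_1)\nu$ for some $x_1$, would have one sign, which forces $\nu=0$. Let $l$ be the chord of $g$ through the endpoints of the interval, or the tangent if they coincide. Then $(g-l)\nu\le0$. Equality would concentrate $\nu$ on the endpoints, which again forces $\nu=0$. This proves the claim.

For (i), let $\gamma_0$ be the critical point, $c=R_0(\gamma_0)$, and $d\nu=(r-c)we^{-\gamma_0x}dx$. Then
$$
Z(\gamma)(R_0(\gamma)-c)=\int e^{-(\gamma-\gamma_0)x}d\nu.\tag{8}
$$
The left side vanishes together with its derivative at $\gamma_0$, so the claim applies. The choice $g=e^{-(\gamma-\gamma_0)x}$ gives $R_0(\gamma)<c$ for $\gamma\ne\gamma_0$. The choice $g=x^2$ gives $R_0''(\gamma_0)<0$.

For (ii), the limit of (2) is $R_0\le-\min(a,d)|\gamma|$, so a maximizer $\gamma_0$ exists. Integration by parts gives
$$
\gamma Z=\int x^-we^{-\gamma x}dx-e^{-\gamma\eta}.\tag{9}
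$$
Hence (8) holds with $c=R_0(\gamma_0)$ and $\nu$ equal to $(-c-ax^--bx^+)we^{-\gamma_0x}dx$ minus an atom of mass $de^{-\gamma_0\eta}$ at $\eta$. This measure has the required sign pattern, and (N) follows as before.

Finally, (2) confines the maximizers over all $\lambda>0$ to a fixed compact set of values of $\gamma$. By (3) on that set, they converge to $\gamma_0$. ∎

The offsets cannot be ignored. For $\eta>0$, let $\vartheta_s$ be the fractional part of $\eta\sqrt s$. Then $\hat R_s(\gamma)=F_s(\gamma,\eta-\vartheta_s\epsilon)$, and (4) gives
$$
\sqrt s\,(\gamma_s^{\rm opt}-\gamma_0)=\kappa^{-1}\bigl(\partial_\gamma R_1-\vartheta_s\,\partial_\gamma\partial_\eta R_0\bigr)(\gamma_0,\eta)+o(1).
$$
The sequence $\vartheta_s$ is dense in $[0,1]$. So if the mixed derivative is nonzero, no correction $\gamma_0+\text{const}/\sqrt s$ locates the optimum to within $o(s^{-1/2})$. The rounding jumps observed in [14, §4.1] are then of order $s^{-1/2}$.

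### 4.2 Joint choice of load and admission policy

In the linear model, let $R_s^*$ be the supremum of the revenue over all $\lambda>0$ and all stable admission policies $p_s(\cdot)$. In this subsection $S_{j,s}$ is formed from the coefficients $R_i(\gamma,\eta)$ of $F_s$.

**Theorem 2.** *Let $a,b,d>0$.*

*(a) $R_0(\gamma,\eta)$ has a unique maximizer $(\gamma_0,\eta_0)$ on $\mathbb R\times[0,\infty)$. It has $\eta_0>0$ and a negative definite Hessian.*

*(b) Let $\mathcal B\subset\mathbb R\times[0,\infty)$ be a compact rectangle with this point in its interior. Let $x_{j,s}$ maximize $S_{j,s}$ over $\mathcal B_s=\{(\gamma,\eta)\in\mathcal B:\eta\sqrt s\in\mathbb Z\}$. For every $A\in(0,4\pi)$ there are $C$ and $s_0$ such that*
$$
0\le R_s^*-R_s(x_{j,s})\le C\delta_{j,s}\bigl(1+\sqrt s\,\delta_{j,s}\bigr)\qquad\text{for all }j\ge0,\ s\ge s_0.
$$

The unscaled gap is thus $O(s^{-(j+1)/2})$ for fixed $j$, and at most $e^{-(2\pi-o(1))s}$ for $j=\lfloor4\pi s\rfloor$. We do not claim that these two rates are sharp.

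**Proof of (a).** Put $P(x)=e^{-\gamma x-(x^-)^2/2}$ and $Z=\int_{-\infty}^\eta P$. Then $R_0=d\gamma-H$, where $H=Z^{-1}\int_{-\infty}^\eta hP$, and
$$
\partial_\eta H=P(\eta)(b\eta-H)/Z.
$$
The function $Z(b\eta-H)$ is negative at $\eta=0$ and has the increasing $\eta$-derivative $bZ>0$. So $H(\gamma,\cdot)$ has a unique minimizer $\eta(\gamma)>0$. It is smooth in $\gamma$, and $\partial_\eta^2H>0$ there. The minimum value is $V(\gamma)=b\eta(\gamma)$.

Use dots for $\gamma$-derivatives and primes for $x$-derivatives. It suffices to prove $\ddot V>0$. Indeed, $d\gamma-V\le-\min(a,d)|\gamma|$ then has a unique maximizer, and $\ddot V$ is the Schur complement of $\partial_\eta^2H$ in the Hessian of $H$.

From now on $\eta=\eta(\gamma)$ and $c=a+d$. Define
$$
u(x)=\frac1{P(x)}\int_{-\infty}^x(V-h)P,\qquad v=u',\qquad g=\dot u,\qquad \mathcal Dz=\frac{(Pz)'}P=z'+(x^--\gamma)z.
$$
Then $\mathcal Du=V-h$ and $u(\eta)=v(\eta)=0$. Differentiation gives, for $x\neq0$,
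$$
\begin{gathered}
\mathcal Dg=\dot V+u,\qquad \mathcal D\dot g=\ddot V+2g,\qquad \mathcal Dg'=v+g\mathbf 1_{x<0},\\
\mathcal Dv=(u+c)\mathbf 1_{x<0}-b\mathbf 1_{x>0},\qquad \mathcal Dv'=2v\mathbf 1_{x<0}.
\end{gathered}\tag{10}
$$

We first check that $v>0$ on $(-\infty,\eta)$. On $[0,\eta]$, (10) gives $v(x)=b\int_x^\eta e^{-\gamma(t-x)}dt$. For $x\le0$, direct integration gives
$$
u(x)+c=(V-c\gamma)M(x+\gamma),\qquad M(z)=\int_0^\infty e^{zt-t^2/2}dt,
$$
and $V-c\gamma>0$ by (9). Hence $v>0$ there too, and $u(0)+c>0$. As $z\to-\infty$, all derivatives of $M$ are bounded and $M'(z)\sim z^{-2}$. The boundary terms at $-\infty$ below therefore vanish, because of the Gaussian factor $P$.

At $x=\eta$ we have $v'=-b$. Differentiating $u(\eta)=v(\eta)=0$ along $\eta(\gamma)$ yields $g(\eta)=0$ and $g'(\eta)=b\dot\eta$, and then $\dot g(\eta)=-b\dot\eta^2$. So $\chi=g/v$ extends smoothly to $\eta$, with $\chi(\eta)=-\dot\eta$.

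Put $\Psi=P(2\chi g'-\chi^2v')$. By (10),
$$
\Psi'=2P(v\chi'^2+g)\qquad(x\ne0).
$$
At $0$ the functions $g$, $g'$ and $v$ are continuous, while $v'$ jumps by $-(b+c+u(0))$. At the right endpoint,
$$
\Psi(\eta)=-b\dot\eta^2P(\eta)=P(\eta)\dot g(\eta)=Z\ddot V+2\int_{-\infty}^\eta gP.
$$
Integrating $\Psi'$ and adding the jump at $0$ therefore gives
$$
Z\ddot V=2\int_{-\infty}^\eta v\chi'^2P+(b+c+u(0))\chi(0)^2\ge0.
$$
Equality would force $g\equiv0$. Then $u$ would be constant by (10), contradicting $v>0$. Hence $\ddot V>0$.

**Proof of (b).** Optimality of threshold policies is known in such models [9, 13]; we need a bound on the level as well. For fixed $\lambda$, let $\beta>0$ be the unique solution of
$$
\sum_{n=-s}^0(\beta-h(n))w_s(n)\rho^n+\sum_{n\ge1}(\beta-bn)^+\rho^n=0.
$$
Every policy has $0\le w_s(n)\le1$ for $n\ge1$, so $\sum_n(\beta-h(n))w_s(n)\rho^n\le0$. Equality holds for $w_s(n)=\mathbf 1[n\le\lfloor\beta/b\rfloor]$. By (1), the best revenue at this load is $as+d(s-\lambda)-\beta$.

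The choice $\gamma=\eta=0$ shows that $R_s^*\ge as-C\sqrt s$. With (2), only loads with $|\gamma|\le C$ and $\beta\le C\sqrt s$ need to be considered. The optimization thus takes place in a fixed compact set of pairs $(\gamma,\eta)$, on which $F_s\to R_0$ uniformly. By (a), for large $s$ we have $R_s^*=as+\sqrt sF_s(x^*)$, where $x^*$ maximizes $F_s$ over $\mathcal B_s$.

Let $\bar x$ maximize $F_s$ over all of $\mathcal B$. Part (a) and the argument of Lemma 1 give
$$
m|x-\bar x|^2\le F_s(\bar x)-F_s(x)\le C|x-\bar x|^2\qquad(x\in\mathcal B).
$$
Some point of $\mathcal B_s$ lies within $\epsilon$ of $\bar x$. Hence $F_s(\bar x)-F_s(x^*)\le C\epsilon^2$ and $|x^*-\bar x|\le C\epsilon$.

Put $t=|x_{j,s}-\bar x|$. Optimality of $x_{j,s}$ and Proposition 1 give
$$
F_s(x^*)-F_s(x_{j,s})\le C\delta_{j,s}(t+\epsilon).\tag{11}
$$
Therefore $mt^2\le C\epsilon^2+C\delta_{j,s}(t+\epsilon)$, so $t\le C(\epsilon+\delta_{j,s})$. Insert this into (11) and multiply by $\sqrt s$. ∎

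## A Remainder bounds uniform in the order

Put $\omega_n=\omega_n(A)=(n!/A^n)^{1/2}$, so that $\delta_{j,s}=\omega_{j+1}\epsilon^{j+1}$. Let $G(\epsilon)$ be defined for small $\epsilon>0$, possibly depending on parameters, and write $\operatorname{Rem}_nG=G-\sum_{i<n}G_i\epsilon^i$.

We say that $G\in\mathcal G(A_*)$ if there are coefficients $G_i$ such that, for each $A\in(0,A_*)$,
$$
|\operatorname{Rem}_nG|\le C\omega_n\epsilon^n\qquad(n\ge0,\ 0<\epsilon\le\epsilon_0),
$$
with $C$ and $\epsilon_0$ independent of $n$ and of the parameters. Letting $\epsilon\to0$ shows that $|G_n|\le C\omega_n$. The class contains all functions that are analytic and uniformly bounded on a fixed disc around $0$. It is closed under sums and under integration over a parameter against a finite measure.

**Lemma 2.** *(i) $\mathcal G(A_*)$ is closed under products, and under reciprocals when $|G_0|$ is bounded away from zero.*

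*(ii) The set $\mathcal F$ of §3.1 is closed under sums, products and $\epsilon\partial_\epsilon$, and under reciprocals and square roots when $G_0\ne0$.*

*Proof.* We have $\sum_{i=1}^{n-1}\omega_i\omega_{n-i}=b_n\omega_n$, where $b_n=\sum_{i=1}^{n-1}\binom ni^{-1/2}$. Since $\binom ni\ge\binom n3$ for $3\le i\le n-3$, it follows that $b_n\to0$. This bounds the coefficients of a product. Its remainder is bounded through
$$
\operatorname{Rem}_n(HG)=G\operatorname{Rem}_nH+\sum_{i<n}H_i\epsilon^i\operatorname{Rem}_{n-i}G.
$$

For $H=1/G$, the recursion $G_0H_n=-\sum_{i=1}^nG_iH_{n-i}$ gives
$$
\frac{|H_n|}{\omega_n}\le C+Cb_n\max_{i<n}\frac{|H_i|}{\omega_i}.
$$
Eventually $Cb_n\le1/2$, so $|H_n|/\omega_n$ is bounded. For $n\ge1$ the left side of the remainder identity vanishes. As $|G|$ is bounded below for small $\epsilon$, that identity bounds $\operatorname{Rem}_nH$.

In $\mathcal F$, the factor $n$ produced by $\epsilon\partial_\epsilon$ is absorbed by slightly decreasing $A$. If $H^2=G$, then $K=\epsilon\partial_\epsilon G/(2G)$ lies in $\mathcal F$ and $nH_n=\sum_{i=1}^nK_iH_{n-i}$. This linear recursion is estimated like the one for the reciprocal. ∎

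With $I_+=(0,\infty)$ and $I_-=(-1,0)$, define
$$
J_\pm(\tau;z,\xi)=\frac1\tau\int_{I_\pm}\exp\Bigl\{-\frac{t-\log(1+t)}{\tau^2}+\frac{zt+\xi\log(1+t)}\tau\Bigr\}dt,\qquad J=J_++J_-.\tag{12}
$$

**Lemma 3.** *Let $z(\tau)$ and $\xi(\tau)$ be analytic and uniformly bounded on a fixed disc $|\tau|\le\tau_1$. Then $J_\pm(\tau;z(\tau),\xi(\tau))\in\mathcal G(4\pi)$, with constant term $\int_0^\infty e^{-y^2/2\pm(z(0)+\xi(0))y}dy$.*

*Proof.* Let $T:\mathbb R\to(-1,\infty)$ be the increasing solution of $T-\log(1+T)=v^2/2$. We use the known fact that $T(v)=v+v^2/3+\cdots$ extends analytically to $|v|<2\sqrt\pi$ [15, 5]. For real $v$, the equation $T'=v(1+T)/T$ gives $|T'(v)|\le C(1+|v|)$, and hence $|T(v)|\le C(|v|+v^2)$.

The substitution $t=T(\pm\tau y)$ yields
$$
J_\pm=\int_0^\infty e^{-y^2/2}g(\tau,y)\,dy,\qquad
g=T'(\pm\tau y)\exp\Bigl\{(z+\xi)\frac{T(\pm\tau y)}\tau-\frac{\xi\tau y^2}2\Bigr\}.\tag{13}
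$$
Fix $0<v_1<v_2<2\sqrt\pi$ and put $\tilde y=y+v_2/\tau_1$. On the disc $|\tau|\le v_2/\tilde y$, the function $g$ is analytic and bounded by $Ce^{Cy}$. Its Taylor coefficients in $\tau$ therefore satisfy
$$
|g_i(y)|\le Ce^{Cy}(\tilde y/v_2)^i.
$$
For real $\tau\in(0,\tau_1]$ we also have $|g|\le Ce^{Cy+C\tau y^2}$.

If $\tau\tilde y\le v_1$, we sum the geometric tail of the Taylor series. If $\tau\tilde y>v_1$, we bound $g$ and the first $n$ terms separately. In both cases,
$$
\Bigl|g-\sum_{i<n}g_i\tau^i\Bigr|\le Ce^{Cy+C\tau y^2}(\tau\tilde y/v_1)^n,
$$
with $C$ independent of $n$.

For $\beta\in(0,1)$ we have $\tilde y^n\le(n!/\beta^n)^{1/2}e^{\beta\tilde y^2/2}$. The integral of $\exp(-y^2/2+\beta\tilde y^2/2+Cy+C\tau y^2)$ over $y>0$ is bounded once $\tau$ is small enough, independently of $n$. Thus $|\operatorname{Rem}_nJ_\pm|\le C\omega_n(\beta v_1^2)\tau^n$. Since $\beta v_1^2$ can be taken arbitrarily close to $4\pi$, the lemma follows. ∎

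**Proof of Proposition 1.** We have
$$
\hat R_s=d\gamma+\frac{\epsilon\sum_nr(n\epsilon)w_s(n)\rho^n}{\epsilon\sum_nw_s(n)\rho^n}.\tag{14}
$$
Split both sums over the intervals of condition 3 and insert the mixture representations. We may take the measures symmetric under complex conjugation, so that the resulting functions are real for real $\gamma$. It remains to study sums in which $\rho$ is replaced by
$$
\varrho=\rho e^{\zeta\epsilon}=e^{\epsilon\ell},\qquad \ell=\zeta+\epsilon^{-1}\log(1-\gamma\epsilon).
$$
The parameters are $\zeta$ in a compact set, the offsets, and $\gamma$ in a small complex neighborhood of $\Gamma$. The quantities $\ell$, $N\epsilon=x_*-\vartheta\epsilon$ and $\varrho^{N+1}=e^{\ell(N\epsilon+\epsilon)}$ are analytic in $\epsilon$ and uniformly bounded on a fixed disc.

*Positive intervals with a profile $f$.* Here we expand $f$ and $rf$, and use
$$
\epsilon\sum_{N_1<n\le N_2}\varrho^n=\frac{\epsilon\ell}{1-e^{-\epsilon\ell}}\int_{N_1\epsilon}^{N_2\epsilon}e^{\ell x}dx.\tag{15}
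$$
The right side is analytic and uniformly bounded on a fixed disc. This remains true for $N_2=\infty$, since condition 3 then keeps $\operatorname{Re}\ell$ negative and bounded away from zero.

*The other intervals.* Define factorials of real numbers by the gamma function. The weights now have the form $\sigma!\,\sigma^n/(\sigma+n)!$, with $\sigma=s$ for $n\le0$, and $\sigma=s/\theta$ for $n\ge1$ in the $M/M/s+M$ queue. For $\operatorname{Re}\Lambda>0$ and $m\ge0$,
$$
\sum_{k=0}^m\frac{\Lambda^k}{k!}=\frac{\Lambda^{m+1}}{m!}\int_{I_+}e^{-\Lambda t}(1+t)^mdt,\qquad
\sum_{k\ge1}\frac{\Lambda^{m+k}}{(m+k)!}=\frac{\Lambda^{m+1}}{m!}\int_{I_-}e^{-\Lambda t}(1+t)^mdt,
$$
where $m$ is an integer in the first identity. Both follow by repeated integration by parts. Moreover,
$$
m!=\sigma^{m+1}e^{-\sigma}\int_{-1}^\infty e^{-\sigma t}(1+t)^mdt.
$$
Take $m=\sigma+N$, $\Lambda=\sigma\varrho$ and $\tau=\sigma^{-1/2}$. These formulas combine to give
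$$
\tau\sum_n\frac{\sigma!\,\sigma^n}{(\sigma+n)!}\varrho^n
=\varrho^{N+1}\,J_\pm\Bigl(\tau;\frac{1-\varrho}\tau,N\tau\Bigr)\,\frac{J(\tau;0,0)}{J(\tau;0,N\tau)}.\tag{16}
$$
The sum runs over $-\sigma\le n\le N$ for the plus sign, and over $n>N$ for the minus sign. A sum over a bounded interval is a difference of two such sums.

The denominator in (16) has constant term $\sqrt{2\pi}e^{\xi_0^2/2}$, where $\xi_0=\lim N\tau$ is real. By Lemmas 2 and 3, the right side of (16) belongs to $\mathcal G(4\pi)$ as a function of $\tau$. Since $\tau$ equals $\epsilon$ or $\sqrt\theta\,\epsilon$, it belongs to $\mathcal G(A_*)$ as a function of $\epsilon$.

*Conclusion.* The right sides of (15) and (16) make sense for all small $\epsilon>0$, with the offsets as free parameters. They extend the numerator and denominator of (14) to elements of $\mathcal G(A_*)$. Evaluating the constant terms gives $\int rwe^{-\gamma x}dx$ and $Z(\gamma)$, respectively.

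Since $Z>0$ on $\Gamma$, $|Z|$ is bounded below on a sufficiently small complex neighborhood. Lemma 2 now places (14) in $\mathcal G(A_*)$, uniformly on that neighborhood. By induction, each coefficient is a uniform limit of analytic functions of $\gamma$, and is therefore analytic. Cauchy's estimates give (3).

For the linear model with threshold control, define $F_s$ by setting $N_2\epsilon=\eta$ in (15) for the interval $(0,\eta]$. The same argument applies with $(\gamma,\eta)$ in a complex neighborhood of the given compact set, and Cauchy's estimates in both variables give the last assertion. ∎
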